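# A Local Limit Theorem for Robust Regression Estimators When the Dimension Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

Let $\hat\beta$ be an $M$-estimator with a bounded monotone score $\psi$, such as Huber's, in a linear model with $n$ observations, $p$ parameters and a centered normal design. We impose regularity conditions on $\psi$ and the error density, but no moment conditions. Suppose $p/n\to\alpha\in(0,\alpha_0)$, where $\alpha_0>0$ depends on $\psi$ and the error density. We find the joint density of all $p$ coordinates of $\hat\beta$, conditional on the design, up to a factor $1+o_p(1)$. The formula is a corrected saddlepoint approximation. Restricted to an explicit set of typical values, it approximates the conditional distribution in total variation. In this range the total variation error of the usual normal approximation tends to one.

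*Key words and phrases:* local limit theorem, robust regression, saddlepoint approximation, proportional asymptotics, random determinants.

## 1. INTRODUCTION

Portnoy [14, 15] studied the distribution of the whole vector of robust regression estimates, given the design, when the number of parameters grows. For designs drawn from a scale mixture of normal laws, [15] gives a normal approximation in $\mathbb R^p$ for the linear term of the estimator when $p^{3/2}\log^2n/n\to0$. Much has since been learned about the case where $p/n$ has a positive limit. The size of the estimation error was found by El Karoui, Bean, Bickel, Lim and Yu [4], El Karoui [3], and Donoho and Montanari [2]. Lei, Bickel and El Karoui [10] proved that single coordinates are asymptotically normal given the design. These results do not determine the joint conditional distribution.

Here we find that distribution for normal designs and $p/n\to\alpha\in(0,\alpha_0)$. The result concerns the estimator itself, with no linearization. It is a corrected form of Field's saddlepoint density for $M$-estimators [6].

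The closest work on such approximations is the following. Tang and Reid [18] justify saddlepoint densities for $p=o(n^{1/3})$ under suitable conditions, and Katsevich and Katsevich [9] carry Laplace expansions up to the concentration threshold. In proportional dimension, Qiu and Sen [16] and, with finer accuracy, Liu and Yu [11] approximate the log normalizing constant of a Bayesian linear model with spherical prior. The density of an $M$-estimator presents a further difficulty. Its integral representation contains a $p\times p$ determinant that depends on both the design and the variables of integration, and this determinant does not concentrate.

Several ideas are borrowed. The correction to the saddlepoint equation is of the kind introduced by Thouless, Anderson and Palmer [19]; see also [13]. Taking second moments conditionally on a solution of such equations follows Bolthausen [1] and Huang [7], and Kac–Rice formulas are used for related purposes in [5, 12]. Accounting for a nonvanishing variance by an explicit function of the design is in the spirit of [17].

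The model is $Y_i=x_i'\beta+R_i$, $i=1,\dots,n$, with i.i.d. errors and design matrix $X$. Let $\hat\beta$ be any measurable solution of $\sum x_i\psi(Y_i-x_i'\hat\beta)=0$. With $y_i=(X'X)^{-1/2}x_i$ and $\hat\theta=(X'X)^{1/2}(\hat\beta-\beta)$,

$$\sum_{i=1}^n y_i\,\psi(R_i-y_i'\hat\theta)=0. \tag{1.1}$$

We use three conditions.

**(N)** $p/n\to\alpha\in(0,\alpha_0)$, where $\alpha_0$ is the constant of Theorem 2.1.

**(XD)** The $x_i$ are i.i.d. from a nonsingular centered normal distribution and are independent of the errors.

**(P)** $\psi$ is bounded, nondecreasing, nonconstant and absolutely continuous, and $\psi'$ has bounded variation. The errors have a positive, continuously differentiable density $h$ with $\int|h'|<\infty$, and $E\psi(R)=0$. With $\mu=E\psi'(R)$ and $\sigma^2=E\psi^2(R)$,

$$\sup\{t:E\exp(tR)<\infty\}\ne(\sup\psi-\inf\psi)\,\mu/\sigma^2. \tag{1.2}$$

**Remark.** Condition (1.2) excludes one exponential tail rate. Thus (P) holds for Huber's score with normal, symmetrically contaminated normal, Student or Cauchy errors.

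The approximation involves three constants, which come from a scalar model. Given $\gamma,\omega>0$ and $\lambda\ge\lambda_0=\gamma^2/\omega^2$, put $s=(1-\lambda_0/\lambda)^{1/2}$. Let $g,\tilde g$ be independent standard normal variables, independent of $R$. Define $r$ by $r+\gamma\psi(r)=R+\omega g$, and let

$$u=R-r,\qquad \eta=\sqrt\lambda\,\psi(r),\qquad b=\frac{\gamma\psi'(r)}{1+\gamma\psi'(r)},\qquad z=\frac{\gamma u}{\omega^2\sqrt\lambda}+s^2\eta+s\tilde g. \tag{1.3}$$

By a change of variables, the conditional density of $r$ given $(u,z)$ is

$$q_{u,z}(r)=h(u+r)\,(1+\gamma\psi'(r))\exp\{z\eta-\tfrac12\eta^2-\Psi(u,z)\}, \tag{1.4}$$

where $\Psi$ is the normalizing term. Let $m(u,z)$ and $v(u,z)$ be the mean and variance of $\eta$ under (1.4), and let $\bar b(u,z)$ be the mean of $b$. Put $\ell=z-m$ and $e=\eta-m$. We fix any $(\gamma,\omega,\lambda)$ satisfying

$$Eb=\frac pn,\qquad Eu\eta=0,\qquad Ev=\frac pn,\qquad \gamma\le\frac{2p}{n\mu},\qquad\lambda\le2\lambda_0 . \tag{1.5}$$

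The first two equations are equivalent to those of [4]. Lemma 4.1 shows that a solution exists, and that $b$ and $v$ are at most $1/5$.

For $\theta\in\mathbb R^p$ put $u_i=y_i'\theta$. Define $t\in\mathbb R^p$ and $z_1,\dots,z_n$ by the corrected saddlepoint equations

$$z_i-m(u_i,z_i)=y_i't,\qquad \sum_i y_i\,m(u_i,z_i)=0. \tag{1.6}$$

These have a unique solution. Indeed, $\partial m/\partial z=v<1$, so $\ell$ can replace $z$ as a variable. The function $\Psi-m^2/2$ has first and second $\ell$-derivatives $m$ and $v/(1-v)$, and $m$ changes sign. Hence (1.6) describes the minimum of a strictly convex coercive function of $t$.

Write $m_i,v_i,\bar b_i,\ell_i,\Psi_i$ for the values at $(u_i,z_i)$. For $a\in[0,1)^n$ let

$$J(a)=\prod_i(1-a_i)\ \det\Big(\sum_i\frac{a_i}{1-a_i}\,y_iy_i'\Big).$$

The approximating density is

$$\boxed{\ \hat f(\theta)=\kappa\,\Big(\frac{\lambda}{2\pi\gamma^2}\Big)^{p/2}\exp\Big\{\sum_i\big(\Psi_i-\tfrac12m_i^2\big)\Big\}\,\frac{J(\bar b)}{J(v)^{1/2}}\ } \tag{1.7}$$

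If $\kappa$ is omitted and $\gamma,\lambda\to0$ with $n,p$ fixed, this becomes the regression version of Field's formula.

To define $\kappa$, add to the scalar model a Bernoulli variable $B$ with success probability $b$. With $U=(u,\ell)'$ and $V=(m,e)'$, let

$$\Gamma=E\begin{pmatrix}BUU'&BUV'\\-BVU'&(1-B)VV'\end{pmatrix},$$

$$M=E\,\mathrm{Cov}\big\{(e^2,B,me,ue,\ell e)\mid u,z\big\}-\mathrm{diag}(2p/n,\,0,\,Em^2,\,0,\,0).$$

Define $\Gamma_*$ and $M_*$ in the same way, but with $e\sim\mathcal N(0,v)$ and $B\sim\mathrm{Bernoulli}(\bar b)$ independent given $(u,z)$. With $\Delta=n^{-1/2}(\sum v_i-p,\ \sum\bar b_i-p,\ 0,0,0)'$, set

$$\kappa=\frac{\det\Gamma}{\det\Gamma_*}\Big(\frac{\det M_*}{\det M}\Big)^{1/2}\exp\big\{\tfrac12\Delta'(M_*^{-1}-M^{-1})\Delta\big\}. \tag{1.8}$$

Section 2 shows that the four determinants are positive.

Finally, let $\mathcal U_n(K)$ be the bounded open set of those $\theta$ that satisfy:

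**(U1)** $\|\Delta\|<K$.

**(U2)** $\sum(u_i^4+z_i^4)<Kn$.

**(U3)** The uniform distance between the empirical distribution function of the pairs $(u_i,z_i)$ and the distribution function of $(u,z)$ is less than $Kn^{-1/4}$.

Section 2 proves the approximation on these sets, using formulas for random subspaces from Section 3. Section 4 shows that $\hat\theta$ satisfies (U1)–(U3) with high probability.

## 2. THE LOCAL LIMIT THEOREM FOR $\hat\theta$

Let $P_X$ denote probability conditional on the design. Let $f$ be the density of the absolutely continuous part of the law of $\hat\theta$ under $P_X$.

**Theorem 2.1.** *Assume (P). There is $\alpha_0>0$, depending only on $\psi$ and $h$, such that under (N) and (XD), for every $K$,*

$$E\sup_{A\subset\mathcal U_n(K)}\Big|P_X\{\hat\theta\in A\}-\int_A\hat f\,\Big|\to0, \tag{2.1}$$

*and*

$$\lim_{K\to\infty}\liminf_{n\to\infty}P\{\hat\theta\in\mathcal U_n(K)\}=1. \tag{2.2}$$

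*Consequently $f(\hat\theta)/\hat f(\hat\theta)\to1$ in probability. If $K_n\to\infty$ slowly enough, then, with the supremum over all Borel sets in $\mathbb R^p$,*

$$\sup_A\Big|P_X\{\hat\theta\in A\}-\int_{A\cap\,\mathcal U_n(K_n)}\hat f\,\Big|\to0\quad\text{in probability.}$$

**Corollary.** *Under the same conditions, the total variation distance from the conditional law of $\hat\theta$ to the class of spherically symmetric laws tends to one in probability. This class contains every $\mathcal N(0,\tau^2I)$.*

**Remark.** We do not compute $\alpha_0$, and we claim nothing about $\hat f$ outside the typical sets. The Corollary reflects the non-normality of fitted values, which Huber [8] observed for least squares.

Below, $C_0$ denotes constants depending only on $\psi$ and $h$, while $c$ and $C$ may also depend on $\alpha$ and $K$. We decrease $\alpha_0$ finitely many times. Passing to subsequences, we assume that $(\gamma,\omega,\lambda)$ converges. Scalar expectations in limit statements refer to the limiting parameters.

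The column space $L$ of $X$ is a uniformly distributed $p$-dimensional subspace of $\mathbb R^n$. For orthogonal subspaces $\mathcal A$ and $\mathcal C$, let $E_{\mathcal A,\mathcal C}$ be the uniform average over those $L$ with $\mathcal A\subset L\subset\mathcal C^\perp$. We write $\det_L(a)=\det\sum a_iy_iy_i'$, $\langle\cdot\rangle$ for linear span, and $\varphi_d$ for the $\mathcal N(0,d)$ density. The symbol $\delta(S)$ denotes the coarea measure on $\{S=0\}$.

**Proof of Theorem 2.1.** By Lemma 2.3 we may replace $\psi$ by its convolution with $\mathcal N(0,\varepsilon_n^2)$, where $\varepsilon_n\to0$ as fast as we please. So assume that $\psi$ is smooth and $\psi'>0$. Then (2.2) is part of Proposition 4.1. The final assertions follow from (2.1), (2.2) and Markov's inequality, so it remains to prove (2.1).

*Step 1: an exact formula.* Identify $\theta$ isometrically with $u=(y_i'\theta)\in L$. By (1.1), the error vector can be written uniquely as $u+r$ with $u\in L$ and $\psi(r)\in L^\perp$. The map $(u,\psi(r))\mapsto u+r$ has Jacobian $\det_L(\psi'(r))/\prod\psi'(r_i)$. Hence

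$$f(\theta)=\int_{L^\perp}\det\nolimits_L(\psi'(r))\prod_i\frac{h(u_i+r_i)}{\psi'(r_i)}\;d\psi(r). \tag{2.3}$$

For fixed $(u_i,z_i)$ we compare two arrays of independent pairs $(e_i,b_i)$.

- In the *true* array, $r_i$ has density $q_{u_i,z_i}$, $e_i=\sqrt\lambda\psi(r_i)-m_i$ and $b_i=b(r_i)$. Index $i$ is *marked* if $|u_i|\le1$, $|z_i|\le1$ and $r_i\in I$.
- In the *normal* array, $e_i\sim\mathcal N(0,v_i)$ and $b_i=\bar b_i$. Index $i$ is marked if $|u_i|\le1$ and $|z_i|\le1$.

Let $\mathcal M$ be the event that at least $\pi_0n$ indices are marked. The interval $I$ and the constant $\pi_0$ are given by Lemma 4.1. Under (U3), the event $\mathcal M$ has probability tending to one, and for the normal array it is certain when $n$ is large.

Let $q$ be the joint density of $e$, and put

$$Z=(2\pi)^{p/2}\int_{L^\perp}\exp(\tfrac12\|e\|^2)\,J(b)\,1_{\mathcal M}\,q(e)\,de$$

for the true array. The same integral for the normal array equals $Z_*=J(\bar b)J(v)^{-1/2}$.

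Let $f^\circ$ be (2.3) with $1_{\mathcal M}$ inserted. We have $\det_L(\psi')=\gamma^{-p}J(b)\prod(1+\gamma\psi'(r_i))$. Also, (1.6) says that $\ell\in L$ and $m\in L^\perp$. Substituting (1.4) in (2.3) therefore gives

$$f^\circ=\Lambda Z,\qquad\hat f=\Lambda\kappa Z_*,\qquad\Lambda=\Big(\frac\lambda{2\pi\gamma^2}\Big)^{p/2}\exp\sum_i(\Psi_i-\tfrac12m_i^2).$$

Moreover, $E\int(f-f^\circ)$ is the probability that $\mathcal M$ fails for the actual fit. This tends to zero by Proposition 4.1.

*Step 2: conditioning on the saddlepoint.* Disintegrate the measure $E\int(\cdot)\,d\theta$ according to the pair of vectors $(u,\ell)$. Given $u$, the subspace $L$ is uniform among those containing $u$, by Lemma 3.1. Put $\mathcal A=\langle u,\ell\rangle$ and $E_1=E_{\mathcal A,\langle m\rangle}$. By Lemma 3.2, given $\ell$ as well, $L$ has density proportional to $J(v)$ relative to $E_1$.

The quantities $\Lambda$ and $\kappa$ and the conditions (U1)–(U3) depend only on $(u,\ell)$. It therefore suffices to prove, uniformly under (U1)–(U3), that

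$$E_1\big[\,|Z-\kappa Z_*|\,J(v)\big]=o(1)\,E_1[ZJ(v)]. \tag{2.4}$$

Indeed, (2.4) gives $E\int_{\mathcal U_n(K)}|f^\circ-\hat f|\le o(1)\,E\int f^\circ=o(1)$. Fix any sequence of vectors satisfying (U1)–(U3), along which we may assume that $\Delta$ converges.

*Step 3: first moments.* For either array put

$$T=n^{-1/2}\Big(\|e\|^2-p,\ \sum b_i-p,\ m'e,\ u'e,\ \ell'e\Big)',\qquad Q[G]=E\big[G\,1_{\mathcal M}\,\delta(T_4,T_5)\big].$$

With $j=p-2$, define for a subspace $\mathcal C$

$$w_{\mathcal C}(e)=\exp\{\tfrac12(\|e\|^2-j)\}\,\big\{\mathrm{dist}^2(e,\mathcal C)/j\big\}^{-j/2}. \tag{2.5}$$

Lemma 3.1 gives

$$E_1Z=c_n\,Q\big[w_{\langle m\rangle}(e)\;E_{\mathcal A,\langle m,e\rangle}J(b)\big], \tag{2.6}$$

and likewise for $Z_*$, with the same constant $c_n$.

The vector $T$ has mean $\Delta$ and is asymptotically normal by Lyapunov's theorem. Put $d=Eb(1-b)$, reading $b=\bar b$ for the normal array. Adding

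$$D=\mathrm{diag}(-2\alpha,\,d,\,-Em^2,\,0,\,0)$$

to the limiting covariance of $T$ gives $M$ for the true array and $M_*$ for the normal array.

By Lemma 2.1(b), under $Q$ the vector $T$ converges to the corresponding conditioned normal limit. The same lemma, applied to averages, shows that the empirical law of $(u_i,z_i,e_i,b_i)$ converges in $Q$-measure to its scalar counterpart, with bounded fourth moments. Expanding (2.5),

$$w_{\langle m\rangle}(e)=\exp\Big\{\frac{T_1^2}{4\alpha}+\frac{T_3^2}{2Em^2}+o(1)\Big\}.$$

By Lemma 3.3, the average of $J(b)$ in (2.6) equals a constant common to both arrays times $\det\Gamma\,\varphi_d(T_2)+o(1)$, and this last quantity is uniformly bounded. Lemma 2.2 gives uniform integrability. Thus

$$\begin{aligned}E_1Z&\sim c_n'\det\Gamma\;E\Big[\exp\Big\{\frac{T_1^2}{4\alpha}+\frac{T_3^2}{2Em^2}\Big\}\varphi_d(T_2)\,\delta(T_4,T_5)\Big]\\&=c_n''\,\det\Gamma\,(\det M)^{-1/2}\exp\{-\tfrac12\Delta'M^{-1}\Delta\},\end{aligned}\tag{2.7}$$

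where $T$ now has its limiting normal law.

The last equality is the formula for convolution with $\mathcal N(0,D)$, continued analytically in the reciprocals of the two negative entries of $D$. The integral converges because $\mathrm{Var}\,T_1\le C_0\alpha^2$ and $\mathrm{Var}\,T_3\le C_0\alpha Em^2$. These bounds make $M$ negative definite on coordinates $1,3$. It is positive definite on coordinates $2,4,5$, so $\det M>0$. Also $\det\Gamma>0$, because the symmetric part of $\Gamma$ is positive definite by Lemma 4.1(b).

The same statements hold for the normal array, with the same $c_n''$. Therefore

$$E_1Z/E_1Z_*=\kappa+o(1),\qquad c\le\kappa\le C. \tag{2.8}$$

*Step 4: second moments.* Take independent arrays $(e,b)$ and $(\tilde e,\tilde b)$, each of either kind, with integrals $Z_1$ and $Z_2$. Two applications of Lemma 3.1 give

$$E_1Z_1Z_2=\tilde c_n\,(Q\otimes\tilde Q)\Big[w_{\langle m\rangle}(e)\;w_{\langle m,e\rangle}(\tilde e)\;E_{\mathcal A,\langle m,e,\tilde e\rangle}J(b)J(\tilde b)\Big],$$

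where $\tilde c_n/c_n^2\to(1-\alpha)^{1/2}$. After the normalization of Lemma 3.3, the integrand is uniformly integrable by Lemma 2.2.

Apply Lemma 2.1(b) first to $e$, and then to $\tilde e$ with $e$ held fixed. The two arrays interact in three ways.

(i) The weight $w_{\langle m,e\rangle}(\tilde e)$ has the extra factor $\exp\{(e'\tilde e)^2/(2\alpha n)+o(1)\}$. The variable $e'\tilde e/\sqrt n$ is asymptotically $\mathcal N(0,Ev^2)$. Its covariances with $\tilde T$ are averages of $e_i$ times functions of $(u_i,z_i)$, and so tend to zero. It is therefore asymptotically independent of $T$ and $\tilde T$.

(ii) The matrix $\Gamma_n(b)$ of Lemma 3.3 gains a row and a column for $\tilde e$. Given $(u,z)$, the scalar $\tilde e$ has mean zero and is independent of $(e,b)$. So the new off-diagonal entries tend to zero, and the new diagonal entry tends to $E(1-\bar b)v/\alpha$. The same holds with the arrays interchanged.

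(iii) The overlap factor in (3.4) depends on $b'\tilde b/p$, which tends to $E\bar b^2/\alpha$.

Each of these limits involves only $v$ and $\bar b$, which the true and normal arrays share. The remaining factors are those of (2.7), and the ratios of normalizing constants converge. Hence $E_1Z_1Z_2/(E_1Z_1\,E_1Z_2)$ has the same finite limit for all choices of the two kinds. Expanding the square and using (2.8),

$$E_1(Z-\kappa Z_*)^2=o(1)\,(E_1Z_*)^2. \tag{2.9}$$

*Step 5: the weight $J(v)$.* Put $a_n=n^{-1/2}\binom np^{-1}$. Lemma 3.3 gives $E_1J(v)^2\le Ca_n^2$. Now repeat Step 3 for the normal array with $J(\bar b)J(v)$ in place of $J(\bar b)$, using (3.4). The additional factors have positive limits, by (U1) and Lemma 4.1(b). Thus $E_1[Z_*J(v)]\ge ca_nE_1Z_*$.

By (2.9) and the Cauchy–Schwarz inequality, the left side of (2.4) is $o(1)E_1[Z_*J(v)]$. Since $\kappa\ge c$, this implies (2.4). ∎

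**Proof of the Corollary.** The scalar $u=\gamma\psi(r)-\omega g$ differs from an $\mathcal N(0,\omega^2)$ variable by a bounded amount. If $u$ were normal, its tails would force its variance to be $\omega^2$. But $Eu\eta=0$ gives $Eu^2=\omega^2-\gamma^2E\psi^2(r)<\omega^2$. So by (2.2), the empirical law of $\sqrt n\,y_i'\hat\theta/\|\hat\theta\|$ has a non-normal limit.

If instead the direction of $\theta$ is uniform and independent of $X$, then $(y_i'\theta/\|\theta\|)$ is uniform on the unit sphere of $\mathbb R^n$. The empirical law then tends to $\mathcal N(0,1)$. This gives one test that separates $\hat\theta$ from all spherical laws. ∎

The next two lemmas apply to either array, under (U1)–(U3).

**Lemma 2.1.** (a) *If $G=\prod G_i(e_i)$ with $G_i\ge0$, then $Q[G]\le C\,(EG^21_{\mathcal M})^{1/2}$.*

(b) *Let $S=(T_4,T_5)'$. Let $W=\sum W_{ni}(e_i)$ be a vector of fixed dimension with bounded covariance, and suppose $(W,S)$ converges in law to a normal vector $(W_\infty,S_\infty)$. Then $Q[G(W)]\to E[G(W_\infty)\delta(S_\infty)]$ for every bounded continuous $G$.*

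*Proof.* The limiting law of $(u_i,\ell_i)$ has a density. So for small $c$ and large $n$, fewer than $\pi_0^2n^2/5$ ordered pairs satisfy $|u_i\ell_k-u_k\ell_i|<c$. By greedy selection, on $\mathcal M$ the marked indices contain $\lfloor\pi_0n/4\rfloor$ disjoint pairs with $|u_i\ell_k-u_k\ell_i|\ge c$.

Condition on the marks. By Lemma 4.1(d), each marked $e_i$ has bounded density and variance. Its characteristic function $\chi_i$ therefore satisfies $1-|\chi_i(\tau)|^2\ge c\min(\tau^2,1)$.

Take any part of the sum $S$ that contains at least a third of the selected pairs. At $\tau\in\mathbb R^2$, its characteristic function is bounded by $\exp\{-c\min(\|\tau\|^2,n)\}$ times the factors from two of the pairs. By Plancherel's theorem, the product of those factors has integral $O(n)$. Hence this partial sum has density at most $C$.

For (a), split the indices into two such parts, and correspondingly write $G=G_{(1)}G_{(2)}$. Then $E[G_{(k)}^2\delta(S)]\le C\,EG_{(k)}^2$ for $k=1,2$. Apply the Cauchy–Schwarz inequality and independence, and average over the marks.

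For (b), note that any real random variables $\xi,\zeta$ satisfy

$$1-|E\exp(\mathrm i\xi+\mathrm i\zeta)|^2\ge\tfrac12\big(1-|E\exp(\mathrm i\xi)|^2\big)-\mathrm{Var}\,\zeta .$$

This follows by symmetrization from $\sin^2x\le2\sin^2(x+y)+2y^2$. Conditioning on a mark multiplies a variance by at most $C_0$. So for fixed $a$, the preceding bounds hold up to a constant for $E\exp(\mathrm i\tau'S+\mathrm ia'W)1_{\mathcal M}$. Fourier inversion in $\tau$, dominated convergence and $P(\mathcal M)\to1$ give the claim for $G(W)=\exp(\mathrm ia'W)$. The continuity theorem gives it in general. ∎

**Lemma 2.2.** *If $\alpha_0$ is small enough, then $Q[w_{\mathcal C}^2]\le C$ uniformly over subspaces $\mathcal C$ of dimension one or two.*

*Proof.* Put $x=\mathrm{dist}^2(e,\mathcal C)/j$. We first treat small $x$. For $0<\epsilon<1$ let $\tau=1/(\alpha\epsilon)\ge4$. Then

$$1\{x\le\epsilon\}\le\tau\exp(n)\int_{\mathcal C}\exp\{-\tfrac\tau2\|e-y\|^2\}\,dy,$$

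and

$$\|e\|^2-\tfrac\tau2\|e-y\|^2\le2\|e\|^2-\tfrac12\|y\|^2-\tfrac\tau4\|e-y\|^2 .$$

By Lemma 2.1(a) and the Cauchy–Schwarz inequality,

$$Q\big[\exp(\|e\|^2)1\{x\le\epsilon\}\big]\le C\tau\exp(n)\,\big(E\exp(8\|e\|^2)\big)^{1/4}\sup_y\big(E\exp(-\tau\|e-y\|^2)1_{\mathcal M}\big)^{1/4}.$$

The first expectation is at most $\exp(n)$ for small $\alpha$. In the second, each marked index contributes a factor at most $C_0\sqrt\epsilon$. So the right side is at most $C\epsilon^{-1}(C_0\epsilon)^{\pi_0n/8}$, with $C_0\ge2$. For $\epsilon\le\epsilon_0=C_0^{-2}$ this is at most $C\epsilon^{\pi_0n/16-1}$. Since $w_{\mathcal C}^2\le\exp(\|e\|^2)x^{-j}$, summation over dyadic ranges of $x$ gives $Q[w_{\mathcal C}^21\{x\le\epsilon_0\}]\to0$ when $\alpha<\pi_0/40$.

Now let $x>\epsilon_0$. Let $W_1$ be the squared norm of the projection of $e$ on $\mathcal C$. Let $W_2=\min(W^2/j,|W|)$, where $W=\sum(e_i^2-v_i)$. We have $x-1-\log x\le\min\{(x-1)^2,|x-1|\}/\epsilon_0$ and $\sum v_i=j+O(\sqrt n)$. Hence

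$$\log w_{\mathcal C}^2=W_1+j(x-1-\log x)\le C+C_0(W_1+W_2).$$

The $e_i$ are centered and subgaussian with variance parameter $C_0\alpha$. By Lemma 2.1(a), the Chernoff proofs of Hoeffding's and Bernstein's inequalities apply under $Q$. They give $Q\{W_k\ge y\}\le C\exp\{-y/(C_0\alpha)\}$ for $k=1,2$. The result follows for small $\alpha_0$. ∎

For the last lemma, let $\psi_\varepsilon$ be the convolution of $\psi$ with $\mathcal N(0,\varepsilon^2)$. Define $\hat\theta_\varepsilon$, $\hat f_\varepsilon$ and $\mathcal U_{n,\varepsilon}(K)$ from $\psi_\varepsilon$. In doing so, keep $\gamma,\omega,\lambda$, the four matrices in (1.8), and the reference distribution in (U3) unchanged.

**Lemma 2.3.** *Suppose there are $\bar\varepsilon_n>0$ such that, for every sequence $0<\varepsilon_n\le\bar\varepsilon_n$, (2.1) and (2.2) hold for $\psi_{\varepsilon_n}$, and at least $p$ residuals lie in $I$ with probability tending to one. Then (2.1) and (2.2) hold for $\psi$.*

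*Proof.* By a diagonal argument, the hypotheses hold uniformly in $\varepsilon\le\bar\varepsilon_n$. Fix $n$ and let $\varepsilon\to0$ along a sequence.

The convex criteria defining $\hat\theta_\varepsilon$ converge to a coercive limit. So the $\hat\theta_\varepsilon$ are bounded, and their limit points solve (1.1). Outside an event of probability $o(1)$, some limit point has $p$ residuals in $I$. Since $\psi$ is strictly increasing near $I$ and any $p$ rows of $X$ are linearly independent, the solution of (1.1) is then unique. Hence $\hat\theta_\varepsilon\to\hat\theta$ outside that event.

By strict convexity, the solutions of (1.6) converge locally uniformly in $\theta$. So do $\hat f_\varepsilon$ and the quantities in (U1)–(U3). This gives (2.2), and also $\mathcal U_n(K)\subset\mathcal U_{n,\varepsilon}(K+1)$ for small $\varepsilon$. Total variation on an open set is lower semicontinuous under weak convergence, so Fatou's lemma gives (2.1). ∎

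## 3. AVERAGES OVER THE DESIGN MATRIX

Let $\mathcal A\perp\mathcal C$. Put $\mathcal V=(\mathcal A+\mathcal C)^\perp$, $N=\dim\mathcal V$ and $k=p-\dim\mathcal A$. A subscript $0$ on a vector denotes its projection on $\mathcal V$. Let $\Omega_k$ be the area of the unit sphere in $\mathbb R^k$, and let $H$ be the orthogonal projection on $L$.

**Lemma 3.1.** *For $G\ge0$,*

$$E_{\mathcal A,\mathcal C}\int_{L^\perp}G(e,L)\,de=\frac{\Omega_{N-k}}{\Omega_N}\int_{\mathcal A^\perp}\|e_0\|^{-k}\,E_{\mathcal A,\mathcal C+\langle e\rangle}G(e,L)\,de. \tag{3.1}$$

*The analogous formula holds with the roles of $L$ and $L^\perp$ interchanged.*

*Proof.* This is the simplest Blaschke–Petkantschin formula. Use polar coordinates in $L^\perp\cap\mathcal V$. A uniform direction in this random subspace is uniform in $\mathcal V$, and given the direction, the subspace is uniform among those containing it. ∎

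**Lemma 3.2.** *Let $F_1,\dots,F_n$ be smooth real functions that change sign and have $F_i'>0$. Write $\zeta=F(\xi)=(F_i(\xi_i))$, and let $\hat\xi$ be the unique $\xi\in L$ with $\zeta\perp L$. Let $S(\xi)$ consist of the projection of $\zeta$ on $\mathcal A$, the projection of $\xi$ on $\mathcal C$, and $\xi'\zeta$. If $G\ge0$ vanishes whenever $\xi_0=0$ or $\zeta_0=0$, then*

$$E_{\mathcal A,\mathcal C}\,G(\hat\xi,L)=\frac{\Omega_k\Omega_{N-k}}{\Omega_N\Omega_{N-1}}\int_{\mathbb R^n}\frac{E_{\mathcal A+\langle\xi\rangle,\mathcal C+\langle\zeta\rangle}\big[G(\xi,L)\det_L(F'(\xi))\big]}{\|\xi_0\|^{N-k-1}\,\|\zeta_0\|^{k-1}}\,\delta(S(\xi))\,d\xi. \tag{3.2}$$

*Proof.* We may take $G$ continuous with compact support in $\{\xi_0\ne0,\zeta_0\ne0\}$.

First we check that $S$ is a submersion at its zeros in this set. A linear relation among its gradients reads $\mathrm{diag}(F')(a+\tau\xi)+(c+\tau\zeta)=0$, with $a\in\mathcal A$ and $c\in\mathcal C$. The vectors $a+\tau\xi$ and $c+\tau\zeta$ are orthogonal and $F'>0$, so both vanish. Hence $\tau=0$ and $a=c=0$.

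The map $\xi\mapsto HF(\xi)$ is injective on $L$, with Jacobian $\det_L(F')$. Let $\phi_\epsilon$ be the $\mathcal N(0,\epsilon I)$ density on $L$. Then $\int_LG\det_L(F')\,\phi_\epsilon(H\zeta)\,d\xi$ converges boundedly to $G(\hat\xi,L)$ as $\epsilon\to0$.

Average this integral using Lemma 3.1 for $L$, which gives the factor $(\Omega_k/\Omega_N)\|\xi_0\|^{k-N}$. Given $\xi\in L$, we have $L=\mathcal A\oplus\langle\xi_0\rangle\oplus L_1$, where $L_1$ is a uniform $(k-1)$-dimensional subspace of an $(N-1)$-dimensional space. The density $\phi_\epsilon$ factors accordingly.

The first two factors, together with the restriction $\xi\perp\mathcal C$, converge to $\|\xi_0\|\delta(S)$. The average of the third converges to the density at zero of the projection of $\zeta_0$ on $L_1$, with $L_1$ conditioned to be orthogonal to $\zeta_0$. That density is $(\Omega_{N-k}/\Omega_{N-1})\|\zeta_0\|^{1-k}$. ∎

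For the next lemma, let $U$ and $V$ have orthonormal columns spanning $\mathcal A$ and $\mathcal C$. For $b\in[0,1]^n$ and $D_b=\mathrm{diag}(b)$, put

$$\Gamma_n(b)=\begin{pmatrix}U'D_bU&U'D_bV\\-V'D_bU&V'(I-D_b)V\end{pmatrix},\qquad\bar J(b)=\sqrt n\binom Nk J(b).$$

Let $\phi_n(b)$ be the $\mathcal N(0,n^{-1}\sum b_i(1-b_i))$ density at $n^{-1/2}(\sum b_i-p)$.

**Lemma 3.3.** *Assume (N) and $\dim\mathcal A+\dim\mathcal C\le5$. Let $b,\tilde b\in[0,\frac14]^n$ have coordinate sums at least $cn$, and write $E=E_{\mathcal A,\mathcal C}$. Then $E\bar J(b)$ and $E\bar J(b)\bar J(\tilde b)$ are at most $C$. If the entries of $(U,V)$ tend to zero uniformly, then*

$$E\bar J(b)=\phi_n(b)\det\Gamma_n(b)+o(1), \tag{3.3}$$

$$E\bar J(b)\bar J(\tilde b)=\Big(\frac{1-\alpha}{1-\min(b'\tilde b/p,\frac12)}\Big)^2E\bar J(b)\,E\bar J(\tilde b)+o(1). \tag{3.4}$$

*Proof.* Let $\mathcal S$ be a random set containing each index $i$ independently with probability $b_i$. By the Cauchy–Binet formula, $J(b)$ is the average over $\mathcal S$ of $1\{|\mathcal S|=p\}\det H_{\mathcal S}$, where $H_{\mathcal S}$ is a principal submatrix. We first compute moments of these minors for fixed sets of size $p$.

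*One minor.* Complete $(U,V)$ to an orthogonal matrix $O$ by a uniform orthonormal basis of $\mathcal V$. Any $k$ of the new columns, together with $U$, span a copy of $L$. For that copy, $\det H_{\mathcal S}$ is the corresponding principal minor of the rank-$p$ projection $O'D_{1_{\mathcal S}}O$.

The sum of these $\binom Nk$ minors is the probability that the determinantal process with this kernel contains all columns of $U$ and none of $V$. By inclusion and exclusion,

$$\binom NkE\det H_{\mathcal S}=\det\Gamma_n(1_{\mathcal S})\in[0,1]. \tag{3.5}$$

*Two minors.* Let $|\mathcal S\cap\mathcal T|=l$. Write $L=\mathcal A\oplus\langle G\rangle$, where the $k$ columns of $G$ are independent standard normal vectors in $\mathcal V$. Then $\det G'G$ is independent of $L$. Unless $\det H_{\mathcal S}$ vanishes identically,

$$\det H_{\mathcal S}\,\det G'G=\text{const}\cdot\det(O_{\mathcal S}'G)^2,$$

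where $O_{\mathcal S}$ is an orthonormal basis of the projection of $\mathbb R^{\mathcal S}\cap\mathcal A^\perp$ on $\mathcal V$.

The spaces spanned by $O_{\mathcal S}$ and $O_{\mathcal T}$ both contain $\mathbb R^{\mathcal S\cap\mathcal T}\cap\mathcal V$. The first also contains $\mathbb R^{\mathcal S\setminus\mathcal T}\cap\mathcal V$, which is orthogonal to the second. Choose principal bases for the two spaces. Then $O_{\mathcal S}'G$ and $O_{\mathcal T}'G$ are standard normal $k\times k$ matrices whose $i$th rows have correlation $\rho_i\in[0,1]$, different pairs of rows being independent. At least $l-5$ of the $\rho_i$ equal one, and at most $l+5$ are nonzero.

By the Hermite expansion, the expected product of the two squared determinants is nondecreasing in each $\rho_i$. Suppose $l'$ correlations are one and the rest are zero. The chi-square factorization of a normal determinant shows that the expected product is then the product of the means times $\prod_{i=k-l'+1}^k(1+2/i)$. Similarly,

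$$E(\det G'G)^2=(E\det G'G)^2\prod_{i=N-k+1}^N(1+2/i).$$

Both products telescope. Therefore

$$E\det H_{\mathcal S}\det H_{\mathcal T}=\varrho\;E\det H_{\mathcal S}\;E\det H_{\mathcal T}, \tag{3.6}$$

where $\varrho\le n^2$ always, and $\varrho=(1-\alpha)^2(1-l/p)^{-2}+o(1)$ uniformly for $l\le p/2$.

*Averaging over the sets.* Let $\mathcal S$ and $\mathcal T$ be independent, with inclusion probabilities $b$ and $\tilde b$. The local limit theorem for Bernoulli sums gives $\sqrt nP\{|\mathcal S|=p\}=\phi_n(b)+o(1)$.

If $W$ is a centered linear function of $1_{\mathcal S}$, then $\sqrt nE[W^21\{|\mathcal S|=p\}]\le C\,EW^2$. To see this, split the indices into two parts of comparable variance and apply the local bound to each part in turn.

This inequality lets us replace $\Gamma_n(1_{\mathcal S})$ by $\Gamma_n(b)$ when the entries of $(U,V)$ tend to zero. Applied to $\mathcal S$ and then to $\mathcal T$, it also lets us replace $l/p$ by $b'\tilde b/p$. Finally, $P\{|\mathcal T|=p,\ l>p/2\}\le\exp(-p/8)$ by Hoeffding's inequality. All assertions now follow from (3.5) and (3.6). ∎

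## 4. THE CONDITIONS ON THE FITTED VALUES

This section verifies (2.2) and the bound on the number of marks. We begin with the scalar model.

**Lemma 4.1.** *Assume (P) and (N), with $\alpha_0$ small enough. The following hold for large $n$, and also with $\alpha$ in place of $p/n$.*

(a) *The system (1.5) has a solution. Every solution satisfies $\alpha/C_0\le\gamma,\omega^2,\lambda\le C_0\alpha$, $\ b,v\le1/5$, and $s>0$.*

(b) *$Eum=E\ell\eta=E\ell m=0$ and $Em^2>0$. The pair $(u,\ell)$ has a density.*

(c) *The functions $m,v,\bar b$ are continuously differentiable, with gradients at most $C\exp(C|z|)$.*

(d) *There are $\pi_0>0$ and a compact interval $I$, depending only on $\psi$ and $h$, such that $\psi'\ge1/C_0$ near $I$ and $P\{|u|\le1,|z|\le1,r\in I\}>\pi_0$. For $|u|,|z|\le1$ we have $v\ge\alpha/C_0$ and $P\{r\in I\mid u,z\}\ge1/C_0$, and the density of $\eta$ given $u,z$ and $r\in I$ is at most $C_0/\sqrt\alpha$.*

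*Parts* (c) *and* (d) *also hold for $\psi_\varepsilon$, uniformly in small $\varepsilon$.*

*Proof.* Write $a=p/n$. Normal integration by parts gives $Eu\psi(r)=\gamma E\psi^2(r)-\omega^2Eb/\gamma$. So the first two equations in (1.5) are equivalent to $Eb=a$ and $\lambda_0E\psi^2(r)=a$.

The functions $\tilde\mu=Eb/\gamma$ and $\tilde\sigma^2=E\psi^2(r)$ are continuous in $(\gamma,\omega)$, and tend to $\mu$ and $\sigma^2$ at the origin. For small $a$, the map $(\gamma,\omega)\mapsto(a/\tilde\mu,\sqrt a\,\tilde\sigma/\tilde\mu)$ sends $[0,2a/\mu]\times[0,2\sqrt a\,\sigma/\mu]$ into itself. A fixed point solves the two equations.

Every solution with $\gamma\le2a/\mu$ has $\omega^2=\gamma^2\tilde\sigma^2/a=O(a)$. Hence $\gamma\sim a/\mu$ and $\lambda_0\sim a/\sigma^2$ as $a\to0$. At $\lambda=\lambda_0$ we have $Ev=a-Em^2\le a$, and at $\lambda=2\lambda_0$ we have $Ev\sim2a$. So the third equation has a root, and the bounds in (a) follow.

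Suppose that $s=0$. Then $m=0$ almost surely. With $\tau=\gamma/\omega^2$, this means that

$$E\big[\psi(R-u)\exp\{\tau u\psi(R-u)\}\,G(R-u)\big]=0\quad\text{for all real }u,$$

where $G$ is bounded above and away from zero. Let $t_+$ be the left side of (1.2), and compare the exponential rates $\limsup_{u\to\infty}u^{-1}\log(\cdot)$ of the positive and negative parts.

The positive part has rate $\tau\sup\psi-t_+$. The rate of the negative part lies between $\tau\inf\psi$ and $\max(\tau\inf\psi,-t_+)$. Equality forces $t_+=\tau(\sup\psi-\inf\psi)$. Since $\tau\to\mu/\sigma^2$ as $a\to0$, this contradicts (1.2) for small $\alpha_0$.

For (b), conditioning on $(u,z)$ gives $Eum=Eu\eta=0$. Also $Em^2=E\eta^2-a=s^2E\eta^2>0$. By (1.3), $E\ell\eta=E\ell m=Ez\eta-Em^2=0$. The density exists because $s>0$.

For (c), the three functions are built from ratios of integrals $\int h(u+r)G(r)\exp(z\eta)\,dr$ with $G$ bounded. Differentiate, using the boundedness of $\eta$ and $\int|h'|<\infty$.

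For (d), take $I$ around a continuity point of $\psi'$ at which $\psi'>0$. The variable $z-\eta$ is standard normal and independent of $R$. So as $a\to0$ the first probability tends to $P\{|g|\le1\}P\{R\in I\}$, which we call $2\pi_0$. The other bounds follow from (1.4). ∎

Choose $\bar\varepsilon_n\to0$ so that smoothing with $\varepsilon\le\bar\varepsilon_n$ changes the expectations in (1.5) and Lemma 4.1(b), and the distribution function of $(u,z)$, by at most $1/n$.

**Proposition 4.1.** *Assume (N), (P) and (XD), and use the score $\psi_{\varepsilon_n}$ with $0<\varepsilon_n\le\bar\varepsilon_n$. Then (2.2) holds. Moreover, for $\theta=\hat\theta$ and $r_i=R_i-u_i$, at least $\pi_0n$ indices are marked with probability tending to one.*

*Proof.* We couple the fit to i.i.d. copies of the scalar model in two stages. Each stage solves an equation of the type in Lemma 3.2.

- In stage 1, condition on the errors. Take $\mathcal A=\mathcal C=0$, $\xi=-u/\omega$ and $F_i(\xi_i)=\gamma\psi(R_i+\omega\xi_i)/\omega$.
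- In stage 2, condition on the errors and on $u$. Let $\mathsf A$ and $\mathsf C$ be the vectors $u$ and $\eta$, divided by their root mean squares in the scalar model. Take $\mathcal A=\langle\mathsf A\rangle$, $\mathcal C=\langle\mathsf C\rangle$, $\xi=\ell/s$ and $F_i(\xi_i)=m_i/s$. For the moment, let $L$ be uniform subject to $\mathcal A\subset L\subset\mathcal C^\perp$.

We treat the stages together. In stage 1, every term involving $\mathsf A$ or $\mathsf C$ is omitted.

*An exact representation.* For a parameter $\vartheta=(a_1,a_2,\log\tau_1,\log\tau_2)$ and a fresh standard normal vector $g$, define $\xi=\xi(\vartheta,g)$ by

$$\xi_i+\tau_1F_i(\xi_i)=a_1\mathsf A_i+a_2\mathsf C_i+\tau_2g_i. \tag{4.1}$$

Put $\zeta=F(\xi)$, $\nu_i=\tau_1F_i'/(1+\tau_1F_i')$, $S_n=(\mathsf A'\zeta,\mathsf C'\xi,\xi'\zeta)$ and $T_n=\sum\nu_i-p$.

The scalar model has the form (4.1) at a point $\vartheta_0$ with $\tau_1=\tau_2=1$. There $\nu=b$ in stage 1 and $\nu=v$ in stage 2. By (1.5) and Lemma 4.1(b), up to errors $O(1/n)$,

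$$E\mathsf{AC}=E\mathsf A\zeta=E\mathsf C\xi=E\xi\zeta=0,\qquad E\nu=p/n. \tag{4.2}$$

At a point of $\{S_n=0\}$, multiply the density of $\xi(\vartheta,g)$ by $J(\nu)$ and integrate over $(a_1,a_2)$. The result is

$$\frac{\tau_1^p\det_L(F')}{\|\mathsf A\|\,\|\mathsf C\|\,(2\pi\tau_2^2)^{N/2}}\exp\Big\{-\frac{\|\xi_0\|^2+\tau_1^2\|\zeta_0\|^2}{2\tau_2^2}\Big\}.$$

Next integrate against $\tau_1^{k-p}\,d\log\tau_1\,d\log\tau_2$, in the variables $1/\tau_2$ and $\tau_1/\tau_2$. This gives

$$\det\nolimits_L(F')\big/\big(\|\mathsf A\|\,\|\mathsf C\|\,\Omega_k\Omega_{N-k}\,\|\xi_0\|^{N-k}\|\zeta_0\|^k\big).$$

Comparing with (3.2), we obtain for every $G\ge0$

$$EG(\hat\xi)\ge\frac{\Omega_k^2\Omega_{N-k}^2}{\Omega_N\Omega_{N-1}}\,E_g\!\int G(\xi)\,\|\mathsf A\|^2\|\mathsf C\|^2\|\xi_0\|\|\zeta_0\|\;E_{\mathcal A+\langle\xi\rangle,\mathcal C+\langle\zeta\rangle}J(\nu)\;\delta(S_n)\,\tau_1^{k-p}\,d\vartheta. \tag{4.3}$$

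We keep only the part of the integral where $\partial S_n/\partial\vartheta$ has full rank. There the coarea formula allows us to integrate over $\vartheta$ first.

*The Jacobian.* Let $\mathcal J$ be the limiting derivative of $(E\mathsf A\zeta,E\mathsf C\xi,E\xi\zeta,E\nu)$ with respect to $\vartheta$ at $\vartheta_0$. In the scalar model put $\xi_0=\xi-a_1\mathsf A$ and $\zeta_0=\zeta-a_2\mathsf C$, so that $\xi_0+\zeta_0=g$. By (4.2), the variables $\mathsf A,\xi_0,\mathsf C,\zeta_0$ are orthogonal. Hence $E\zeta_0^2=Eg\zeta=E\nu=\alpha$ and $E\xi_0^2=1-\alpha$.

A change of parameters gives $\dot\xi=(1-\nu)\chi$ and $\dot\zeta=\nu\chi$, where

$$\chi=\dot a_1\mathsf A+\dot a_2\mathsf C+\dot\tau_2g-\dot\tau_1\zeta .$$

Also $E\nu=(\tau_1/\tau_2)Eg\zeta$ for every $\vartheta$, and $E\zeta_0\chi=\alpha(\dot\tau_2-\dot\tau_1)$. After subtracting multiples of the first two rows from the third, the rows of $\mathcal J$ are therefore

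$$E\mathsf A\nu\chi,\qquad E\mathsf C(1-\nu)\chi,\qquad E\{\xi_0\nu+\zeta_0(1-\nu)\}\chi,\qquad E\{\xi_0\nu-\zeta_0(1-\nu)\}\chi .$$

The change from the directions $\mathsf A,\mathsf C,g,-\zeta$ to $\mathsf A,\xi_0,\mathsf C,\zeta_0$ has determinant $\pm1$. Thus

$$|\det\mathcal J|=2\alpha(1-\alpha)\det\Gamma_0, \tag{4.4}$$

where $\Gamma_0$ is the limit of $\Gamma_n(\nu)$ for the subspaces in (4.3). The symmetric part of $\Gamma_0$ is positive definite, so $\mathcal J$ is nonsingular.

*Local expansion.* Put $\vartheta=\vartheta_0+x/\sqrt n$. Uniformly for bounded $x$,

$$n^{-1/2}(S_n,T_n)(\vartheta)=n^{-1/2}(S_n,T_n)(\vartheta_0)+\mathcal Jx+o_p(1), \tag{4.5}$$

and the first term on the right is $O_p(1)$. The expansion of $S_n$ also holds for its first derivatives in $x$.

To justify this, note that the $O_p(1)$ bound follows from (4.2) and the central limit theorem. In stage 2 it also uses Lemma 4.1(c) and the stage 1 case of (4.6) below. The derivatives of the summands of $S_n$ are almost surely continuous in the limiting model, with envelopes polynomial in normal variables. So the law of large numbers applies to them uniformly in $x$. The same is true of $T_n$ in stage 2.

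For $T_n$ in stage 1, the functions $\psi_\varepsilon'$ have uniformly bounded variation, and $r_i$ has a bounded density given $g_i$. Hence

$$E\sup_{\|\tilde\vartheta-\vartheta\|\le\epsilon}|\nu_i(\tilde\vartheta)-\nu_i(\vartheta)|\le C\epsilon .$$

Chebyshev's inequality now gives (4.5) for each fixed $x$, and a finite net in $x$ gives uniformity.

*The coupling.* By the duplication and Stirling formulas,

$$\frac{\Omega_k^2\Omega_{N-k}^2}{\Omega_N\Omega_{N-1}}\sim2n\{\alpha(1-\alpha)\}^{1/2}\binom{N-2}{k-1}.$$

Insert this and (3.3) in (4.3), and take $G=1$. The powers of $n$ cancel. For given $g$, the contribution of $\|x\|\le K$, including the constant, is

$$2\alpha(1-\alpha)\det\Gamma_0\int_{\|x\|\le K}\delta(S_n/\sqrt n)\,\varphi_d(T_n/\sqrt n)\,dx+o_p(1),\qquad d=E\nu(1-\nu).$$

By (4.4) and (4.5), this tends to one in probability as $n\to\infty$ and then $K\to\infty$.

So (4.3) defines a measure on pairs $(g,x)$ with $\|x\|\le K$ that has two properties. Its image under (4.1) is dominated by the law of $\hat\xi$. Its $g$-marginal is arbitrarily close in total variation to the standard normal law. We can therefore couple $\hat\xi$ with a standard normal $g$, independent of the conditioning variables, so that $\hat\xi=\xi(\vartheta_0+x/\sqrt n,g)$ for some $\|x\|\le K$, with probability as near one as desired.

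Write $g$ and $\tilde g$ for the normal vectors of the two stages. Let $(u_i^0,r_i^0,z_i^0)$ be the i.i.d. variables obtained from $(R_i,g_i,\tilde g_i)$ by (1.3). By (4.1), on the coupling event,

$$|u_i-u_i^0|+|r_i-r_i^0|+|z_i-z_i^0|\le Cn^{-1/2}(1+|g_i|+|\tilde g_i|)\quad\text{for all }i. \tag{4.6}$$

Stage 1 alone gives this bound for $u_i$ and $r_i$.

Lemma 4.1(c) and the central limit theorem now give $\Delta=O_p(1)$, which is (U1). The law of large numbers gives (U2) and the number of marks. Since $u$ and $z$ have bounded densities, the distance in (U3) is $O_p(n^{-1/2}\log n)$.

*The true law of $L$ in stage 2.* By Lemma 3.2 for stage 1, the actual law of $L$ given the errors and $u$ has density $J(\nu)/EJ(\nu)$ relative to the uniform law used above. By Lemma 3.3 and (4.5), the $L^2$ norm of this density is $O_p(1)$. The Cauchy–Schwarz inequality therefore transfers both tightness and convergence in probability to the actual law. ∎

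Since $\pi_0n\ge p$, the hypotheses of Lemma 2.3 are satisfied, and the proof of Theorem 2.1 is complete.
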